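# No Free Lunch for Antithetic Sampling via Collisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlating two Monte Carlo samples can lower the variance of their average. However, Ren, Zhao and Ermon (2019) proved that for the uniform distribution on $n$ points, no such scheme has a worst-case variance ratio below $1-1/(n-1)$, the ratio attained by sampling without replacement. This note proves their theorem in full by considering one event: that the two samples coincide. The proof consists of one linear equation and the sign of one product. It uses no matrices, no symmetrization and no covariance calculation. The argument also gives the exact minimax ratio for non-uniform pairs and for larger uniform batches.

## 1. Introduction

A Monte Carlo average is unbiased as long as each sample has the correct marginal distribution. Antithetic sampling (Hammersley & Morton, 1956) exploits this freedom by choosing the joint distribution to make the variance small.

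However, a choice that helps one integrand may not help another. Ren et al. (2019, Theorem 1) make this precise with a no-free-lunch theorem, which motivates their adaptive samplers. It has two halves: a worst-case lower bound for every sampler, and an exact formula for sampling without replacement. Standard arguments treat these as two calculations that arrive at the same constant.

This note derives the constant only once. An independent pair either collides or is a sample without replacement, and this gives the exact formula. For the indicator of a point, a sampler can influence the variance only through collisions at that point. Sampling without replacement has none, so the exact formula is also the lower bound.

The complete proof is the two paragraphs of Appendix A. The sections below state the theorem, explain and extend the argument, and compare it with earlier ones.

## 2. Background

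Let $p$ be a distribution with full support on a finite set $\mathcal X$ of size $n\ge2$. For $f:\mathcal X\to\mathbb R$, write

$$\mu=\mathbb E_p[f(x)],\qquad \sigma^2=\mathrm{Var}_p[f(x)],\qquad \hat\mu_f(x_{1:m})=\frac1m\sum_{i=1}^m f(x_i).$$

With independent samples, $\hat\mu_f$ has variance $\sigma^2/m$. Let $\mathcal F$ be the set of functions for which this is nonzero, that is, the nonconstant functions.

### 2.1. Minimax Sampling Results

Results of this kind have a long history. Examples include the minimax property of the sample mean in finite populations (Bickel & Lehmann, 1981) and the optimality of complete randomization in experiments (Kallus, 2018; 2020). The variance formula for sampling without replacement is the classical finite population correction (Cochran, 1977). Naiman & Torcaso (2016) compare sampling with and without replacement under unequal probabilities.

The closest work that I know is by Frigessi, Hwang & Younes (1992), which I cite from memory. They show that the least possible second eigenvalue of a $p$-reversible Markov chain is $-\alpha/(1-\alpha)$, where $\alpha=\min_x p(x)$. Their test function is the centered indicator of a least likely state, and I take the choice of an indicator from them. Separating repeated from distinct draws is also an old device, used for example by Hoeffding (1963). None of these results is needed in the proofs below.

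### 2.2. Antithetic Distributions

A distribution $q$ on $\mathcal X^m$ is *antithetic* if all its marginals equal $p$. It need not be symmetric. Under any such $q$ the estimator has mean $\mu$, so its variance and its variance ratio are

$$V(q,f)=\mathbb E_q\big[(\hat\mu_f-\mu)^2\big],\qquad R(q,f)=\frac{V(q,f)}{\sigma^2/m}\quad(f\in\mathcal F).$$

When $p$ is uniform and $m\le n$, sampling without replacement is the uniform distribution $q_{\rm sr}$ on $m$-tuples of distinct points. It is antithetic by symmetry.

### 2.3. The No-Free-Lunch Theorem

**Theorem 1** (Ren et al., 2019). *Suppose that $p$ is uniform and $m=2$. Every antithetic $q$ satisfies*

$$\max_{f\in\mathcal F}R(q,f)\ \ge\ 1-\frac1{n-1}, \tag{1}$$

*and every $f\in\mathcal F$ satisfies*

$$R(q_{\rm sr},f)=1-\frac1{n-1}. \tag{2}$$

*Proof.* See Appendix A. □

Thus sampling without replacement is minimax. The proof gives slightly more than (1): the indicator of any one point witnesses the bound for all $q$ at once.

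The maximum in (1) exists because $R(q,f)$ is unchanged by shifting or rescaling $f$, and is continuous on the compact set $\{f:\mu=0,\ \sigma=1\}$.

## 3. Removing Collisions

Call the event $x_1=x_2$ a *collision*. For uniform $p$, sampling without replacement is what remains of independent sampling after all collisions are removed. A colliding pair has mean squared error $\sigma^2$, twice that of an independent pair, whatever $f$ is. This is why the ratio (2) does not depend on $f$. The lower bound holds because there are no collisions left to remove. This view leads to two extensions.

### 3.1. Non-Uniform Distributions

For non-uniform $p$, drawing successively without replacement need not be antithetic, contrary to a remark preceding Theorem 1 of Ren et al. For example, if $p=(2/3,1/3)$, the second draw has distribution $(1/3,2/3)$. Their theorem concerns uniform $p$ and is unaffected.

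The marginals are preserved if collision mass is instead removed in proportion to $p$, until the rarest point has none left.

**Definition 1.** *Let $a$ be a least likely point and put $\alpha=p(a)$. Define*

$$q_*(x,y)=\frac{p(x)p(y)-\alpha\,p(x)\,\mathbb I(x=y)}{1-\alpha}.$$

**Proposition 1.** *For $m=2$:*

1. *$q_*$ is an antithetic distribution.*
2. *$R(q_*,f)=1-\alpha/(1-\alpha)$ for every $f\in\mathcal F$.*
3. *If $f$ is the indicator of $a$, then $R(q,f)\ge1-\alpha/(1-\alpha)$ for every antithetic $q$.*

*Proof.* See Appendix B. □

Property 1 makes the estimator unbiased. Properties 2 and 3 show that $q_*$ is minimax, and they recover the constant of Frigessi et al. (1992). For uniform $p$, the sampler $q_*$ is $q_{\rm sr}$.

### 3.2. Larger Batches

Because the witness does not depend on the sampler, it works for every pair in a batch simultaneously.

**Proposition 2.** *Suppose that $p$ is uniform and $2\le m\le n$. Then $R(q,f)\ge(n-m)/(n-1)$ for every antithetic $q$ and every indicator $f$ of a point. Moreover, $R(q_{\rm sr},f)=(n-m)/(n-1)$ for every $f\in\mathcal F$.*

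*Proof.* See Appendix B. □

## 4. Comparison with Earlier Arguments

I know three other routes to Theorem 1. The supplementary proof of Ren et al. was not available to me, so I do not attribute any of these routes to them.

**Eigenvalues.** Symmetrize $q$ and rescale it to a stochastic matrix. Identify the worst ratio with $1+\lambda_2$, where $\lambda_2$ is the second largest eigenvalue, and bound $\lambda_2$ using the trace. Then obtain (2) from a separate spectral calculation, as in Naiman & Torcaso (2016, Section 2). Appendix A needs no linear algebra.

**Symmetry.** Average $q$ over all permutations of $\mathcal X$ and use convexity of the worst-case ratio, as Kallus (2020, Section 3) does for experimental designs. It remains to describe the invariant samplers and compute their variances. Appendix A works directly with the given $q$.

**Test vector.** The shortest of the three follows Frigessi et al. Center the indicator of $a$ and evaluate its Rayleigh quotient, which is

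$$\frac{q(a,a)-1/n^2}{1/n-1/n^2}.$$

This gives (1). For (2), compute the covariance of two draws without replacement, as in the textbook derivation. Appendix A keeps the indicator but never evaluates its mean, variance or covariance. Both calculations are replaced by the single equation (3).

The saving over the third route is modest, since that route is already short.

## 5. Conclusion

Both halves of the no-free-lunch theorem follow from the fact that sampling without replacement is independent sampling with the collisions removed. The ingredients are classical. The contribution is to arrange them so that the lower bound follows from the exact formula by a sign. The extensions here do not cover non-uniform distributions with more than two samples.

## Appendix A. Proof of Theorem 1

**Proof of (2).** Draw $x_1,x_2$ independently and uniformly. With probability $1/n$ they coincide, and then $\hat\mu_f$ is the value of $f$ at one uniform point. Otherwise the pair has distribution $q_{\rm sr}$. Splitting $\mathbb E[(\hat\mu_f-\mu)^2]$ over these two cases gives

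$$\frac{\sigma^2}{2}=\frac1n\,\sigma^2+\Big(1-\frac1n\Big)V(q_{\rm sr},f). \tag{3}$$

Dividing by $\sigma^2/2$ and solving gives $R(q_{\rm sr},f)=\frac{n-2}{n-1}=1-\frac1{n-1}$.

**Proof of (1).** Let $f\in\mathcal F$ be the indicator of a point. In the expansion of $\big(\tfrac12f(x_1)+\tfrac12f(x_2)-\mu\big)^2$, the marginals determine the expectation of every term except $\tfrac12f(x_1)f(x_2)$. That term is always nonnegative, and it is zero under $q_{\rm sr}$, where $x_1\ne x_2$. Hence $R(q,f)\ge R(q_{\rm sr},f)$ for every antithetic $q$, and (1) follows from (2). □

## Appendix B. Proofs of the Extensions

**Proof of Proposition 1.** Since $n\ge2$, we have $\alpha\le1/2$. The function $q_*$ is nonnegative because $p(x)\ge\alpha$ for all $x$. It is symmetric and satisfies $\sum_y q_*(x,y)=p(x)$. This proves Property 1.

By Definition 1, independent sampling is a mixture of one draw from $p$ repeated twice, with weight $\alpha$, and $q_*$, with weight $1-\alpha$. Therefore

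$$\frac{\sigma^2}{2}=\alpha\sigma^2+(1-\alpha)V(q_*,f).$$

So $R(q_*,f)=(1-2\alpha)/(1-\alpha)$, which is Property 2.

Let $f$ be the indicator of $a$. Since $q_*(a,a)=0$, the nonnegative term $\tfrac12f(x_1)f(x_2)$ vanishes under $q_*$. As in Appendix A, it follows that $R(q,f)\ge R(q_*,f)$ for every antithetic $q$. This proves Property 3. □

**Proof of Proposition 2.** Let $q_{ij}$ be the distribution of $(x_i,x_j)$ under $q$, and let $\rho_{ij}=\mathrm{Cov}_q[f(x_i),f(x_j)]/\sigma^2$. Expanding the variances gives

$$R(q_{ij},f)=1+\rho_{ij},\qquad R(q,f)=1+\frac2m\sum_{i<j}\rho_{ij}.$$

If $f$ is the indicator of a point, Appendix A gives $\rho_{ij}\ge-1/(n-1)$ for all $i<j$. Hence

$$R(q,f)\ge1-\frac{m-1}{n-1}=\frac{n-m}{n-1}.$$

If $q=q_{\rm sr}$, each $q_{ij}$ is a pair drawn without replacement. By (2), $\rho_{ij}=-1/(n-1)$ for every $f\in\mathcal F$, so equality holds. □
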